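\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\conv}{conv}

\title{\textbf{Convex and Quasiconvex Stochastic Optimization at Infinity}}
\author{Claude}
\date{Autonomous unpublished manuscript}

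\begin{document}
\maketitle

\begin{abstract}
In this paper, we show that the basic limit theorems of stochastic optimization remain true when the minimizers lie at infinity. Consider a nonnegative loss that is lower semicontinuous and quasiconvex in $x\in\R^n$ and integrable for each feasible $x$. We prove that the losses along any minimizing sequence form a relatively compact subset of $L^1$, and that the optimal values of the sample average approximations converge almost surely to the true value. For bounded losses, we obtain the optimal distribution-free rate $\sqrt{n/N}$ for both values and decisions. A central limit theorem holds for bounded quasiconvex losses and for nonnegative square-integrable convex losses on $\R^n$. No compactness, attainment, Lipschitz, or entropy condition is imposed, and the uniform law of large numbers may fail. For convex losses of arbitrary sign, we prove a necessary and sufficient condition: a finite optimal value is approximated consistently exactly when the sampled programs are eventually bounded below.
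\end{abstract}

\section{Introduction}
A stochastic program and its sample average approximation (SAA) have the optimal values
\begin{equation}\label{eq:values}
v:=\inf_{x\in C}\Big\{F(x):=\int f(x,\xi)\,dP(\xi)\Big\},\qquad
v_N:=\inf_{x\in C}\Big\{F_N(x):=\frac1N\sum_{i=1}^N f(x,\xi_i)\Big\},
\end{equation}
where $C\subset\R^n$ and $\xi_1,\xi_2,\dots$ are independent with law $P$. The classical results on $v_N$ confine the relevant decisions to a compact set. Even for convex losses, the standard consistency theorem assumes a nonempty bounded solution set \cite[Theorem~5.4]{SDR}, and the central limit theorem assumes a compact feasible set \cite{Shapiro}, \cite[Theorem~5.7]{SDR}. These assumptions fail when the infimum is approached only at infinity. Epi-convergence \cite{KingWets} then yields only $\limsup v_N\le v$, since it does not prevent remote decisions from exploiting the sample.

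Deterministic problems of this kind are the subject of variational analysis at infinity \cite{NguyenPham,KNP} and of the theory of astral space \cite{Astral}. Bao and Nam \cite{BaoNam} recently studied the subdifferential at infinity of a convex function. By their Theorem~5.2 and Proposition~4.3, a convex program with finite value has a nonempty bounded solution set when $0\notin\partial(F+\delta_C)(\infty)$. Their sum rule requires a qualification condition and their rule for marginal functions requires attainment. They propose exact rules and a perturbation theory at infinity as further directions. We address the perturbation caused by sampling, with no condition at infinity.

Known results without compactness rely on other structure. Limit laws for $v_N$ follow when $F_N-F$ satisfies a uniform central limit theorem \cite{NWG}. Linear prediction with convex classification losses is treated in \cite{TDS}. For general bounded convex losses, however, uniform convergence fails already in the plane, and SAA solutions can be far from optimal \cite{Feldman}. Online methods still reach the order $\sqrt{n/N}$ for such losses up to logarithmic factors, as discussed in \cite{Feldman}. The scenario approach \cite{CalafioreCampi,CampiGaratti} uses convexity alone, but it concerns probabilities of constraint violation.

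The present paper shows that convexity of the sublevel sets of the loss can replace compactness. Note that $F$ and $F_N$ need not be quasiconvex when $f$ is. Our main results are listed below. To our knowledge, they are new even for convex losses.

\begin{itemize}
\item For every nonnegative integrable quasiconvex loss, the infimum is attained in a generalized sense: each minimizing sequence has a subsequence whose losses converge in $L^1$ (Theorem~\ref{thm:attain}).

\item For the same losses, $v_N\to v$ almost surely and in mean. We also identify the limit of $v_N$ when integrability is dropped and infinite losses are allowed (Theorem~\ref{thm:lln}).

\item If $0\le f\le1$, then $\E|v_N-v|\le c\sqrt{n/N}$ with an absolute constant $c$. A suitably rounded SAA solution has expected suboptimality of the same order (Theorem~\ref{thm:rate}). This order is optimal (Example~\ref{ex:lower}).

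\item The error $\sqrt N(v_N-v)$ converges in law to the minimum of a Gaussian process over the generalized minimizers. This holds for all bounded quasiconvex losses (Theorem~\ref{thm:clt}) and all nonnegative square-integrable convex losses on $\R^n$ (Theorem~\ref{thm:convexclt}).

\item For convex losses of arbitrary sign, either $v_N\to v$ almost surely, or almost surely $v_N=-\infty$ infinitely often (Theorem~\ref{thm:dichotomy}). This rests on an exact sum rule for marginal functions at infinity (Proposition~\ref{prop:sum}).
\end{itemize}

The first four items depend on a packing bound for \emph{nearly optimal} losses (Proposition~\ref{prop:packing}), which holds although the class of all losses need not be totally bounded. Its proof combines the counting of support constraints \cite{Clarkson,CalafioreCampi} with sample compression \cite{LittlestoneWarmuth}. It plays the role that the bound of Haussler \cite{Haussler} plays for Vapnik--Chervonenkis classes. Unbounded losses are handled by a Fatou lemma at infinity (Lemma~\ref{lem:fatou}).

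Section~2 fixes the setting and recalls some tools. Section~3 constructs the minimizers at infinity, and Section~4 proves the limit theorems for quasiconvex losses. Section~5 is devoted to convex losses and to the sharpness of the assumptions. Section~6 lists some remaining questions.

\section{Preliminaries}
Throughout, $(\Xi,P)$ is a probability space and $\R^n$ carries the Euclidean norm. Unless stated otherwise, $C\subset\R^n$ is nonempty, closed, and convex. We write $f_x:=f(x,\cdot)$ and $Qa:=\int a\,dQ$, and $P_N$ is the empirical measure of $\xi_1,\dots,\xi_N$. Thus $F(x)=Pf_x$ and $F_N(x)=P_Nf_x$. The letter $c$ denotes absolute constants that may change from line to line. We denote by $\G$ the centered Gaussian process on $L^2(P)$ with covariance $P(ab)-Pa\,Pb$.

\begin{definition}
A \emph{quasiconvex loss} is a function $f:C\times\Xi\to[0,\infty]$ such that all sets $\{x\in C\mid f(x,\xi)\le t\}$ are closed and convex, and the extension of $f$ by $\infty$ outside $C$ is a normal integrand. The loss is \emph{integrable} if $F(x)<\infty$ for every $x\in C$, and \emph{normalized} if $f\le1$.
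\end{definition}

Normality is the usual measurability requirement. It holds, for example, if $f$ is jointly measurable and $P$ is complete. It makes the infima and least-norm points used below measurable; see \cite[Chapter~14]{RW}.

The following consequence of Helly's theorem is well known \cite{Clarkson,CalafioreCampi}.

\begin{lemma}\label{lem:support}
Let $K_1,\dots,K_m\subset C$ be closed convex sets with a common point, and put $I:=\{1,\dots,m\}$. For $J\subset I$, let $p(J)$ be the least-norm point of $C\cap\bigcap_{i\in J}K_i$. Then:
\begin{enumerate}[\rm (i)]
\item $p(I)=p(J)$ for some $J$ with $|J|\le n$;
\item $p(I\setminus\{i\})\notin K_i$ for at most $n$ indices $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
The convex sets $B:=\{x\in C\mid\|x\|<\|p(I)\|\}$ and $K_1,\dots,K_m$ have no common point. By Helly's theorem, some subfamily with at most $n+1$ members has none. It includes $B$, and its other members give the set $J$ in (i). If $i\notin J$, then $p(I\setminus\{i\})=p(I)\in K_i$, which proves (ii).
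\end{proof}

A subset of a pseudometric space is \emph{$r$-separated} if its pairwise distances exceed $r$. We use Dudley's inequality in the form of \cite[Corollary~2.2.8]{vdVW}.

\begin{lemma}\label{lem:dudley}
Let $(T,d)$ be a finite pseudometric space whose $r$-separated subsets have at most $M(r)$ points. If the random variables $X_t$, $t\in T$, satisfy $\Pr(|X_s-X_t|>u)\le2\exp(-u^2/(2d(s,t)^2))$ for all $u>0$, then
\[
\E\max_{d(s,t)\le\rho}|X_s-X_t|\le c\int_0^\rho\sqrt{\log M(r)}\,dr\qquad\text{for all }\rho>0.
\]
\end{lemma}

We also use Dudley's continuity theorem: $\G$ has a continuous version on any subset of $L^2(P)$ for which the integral above is finite.

\section{Minimizers at Infinity}
In this section we identify a decision $x$ with its loss $f_x$ and show that, in this representation, minimizing sequences have convergent subsequences.

\begin{definition}
For an integrable quasiconvex loss, the set of \emph{generalized minimizers} is
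\[
\cS:=\big\{h\in\cl\{f_x\mid x\in C\}\ \big|\ Ph=v\big\},
\]
where the closure is taken in $L^1(P)$. Elements of $\cS$ that are not of the form $f_x$ are called \emph{minimizers at infinity}.
\end{definition}

\subsection{Rounding and Packing}
Let $f$ be normalized. Fix a positive integer $q$ and points $\xi_1,\dots,\xi_m\in\Xi$. Intersect $C$ with at most $n$ of the sets
\[
\{z\in C\mid f(z,\xi_i)\le k/q\},\qquad 1\le i\le m,\quad 1\le k\le q,
\]
in all possible ways. Let $\cL_q(\xi_1,\dots,\xi_m)$ consist of the least-norm points of the nonempty intersections. If $mq\ge n$, then
\begin{equation}\label{eq:count}
|\cL_q(\xi_1,\dots,\xi_m)|\le\sum_{j=0}^n\binom{mq}{j}\le\Big(\frac{emq}{n}\Big)^n.
\end{equation}
For $x\in C$ and $\xi\in\Xi$, put $K_x(\xi):=\{z\in C\mid f(z,\xi)\le k/q\}$, where $k$ is the least positive integer with $f(x,\xi)\le k/q$. The \emph{rounding} $R(x)$ is the least-norm point of $\bigcap_{i=1}^mK_x(\xi_i)$, a set that contains $x$. By Lemma~\ref{lem:support}(i),
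\begin{equation}\label{eq:round}
R(x)\in\cL_q(\xi_1,\dots,\xi_m),\qquad f(R(x),\xi_i)\le f(x,\xi_i)+1/q\quad\text{for }i=1,\dots,m.
\end{equation}
The comparison in \eqref{eq:round} is one-sided. For a nearly optimal point, however, there is little room for improvement, and this gives a two-sided estimate.

\begin{proposition}\label{prop:packing}
Let $f$ be a normalized quasiconvex loss, let $Q$ be a probability measure on $\Xi$, and let $0<\varepsilon\le1$. Suppose that $x_1,\dots,x_M\in C$ satisfy
\[
Qf_{x_j}\le\inf_{x\in C}Qf_x+\varepsilon\quad\text{for all }j,\qquad Q|f_{x_j}-f_{x_k}|>10\varepsilon\quad\text{for all }j\ne k.
\]
Then $M\le(7/\varepsilon)^{2n}$.
\end{proposition}

\begin{proof}
Put $q:=\lceil1/\varepsilon\rceil\le2/\varepsilon$ and $m:=2nq$. Draw $\xi_1,\dots,\xi_{m+1}$ independently from $Q$, and define $R$ using the first $m$ points. For fixed $x\in C$, set $V_x:=Q\{\xi\mid R(x)\notin K_x(\xi)\}$. Exchangeability and Lemma~\ref{lem:support}(ii) give
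\[
\E V_x=\Pr\big(R(x)\notin K_x(\xi_{m+1})\big)\le\frac n{m+1}\le\frac\varepsilon2.
\]
Hence $\Pr(V_x\le\varepsilon)\ge1/2$. We can therefore fix a sample for which $V_{x_j}\le\varepsilon$ for at least $M/2$ indices $j$.

For such an index, put $a:=f_{R(x_j)}-f_{x_j}$. We have $a\le1$ everywhere, and $a\le1/q$ outside a set of $Q$-measure at most $\varepsilon$. Thus $Qa^+\le2\varepsilon$. The near optimality of $x_j$ gives $Qa\ge-\varepsilon$, so
\[
Q|a|=2Qa^+-Qa\le5\varepsilon.
\]
By the separation assumption, these indices have distinct roundings. Now \eqref{eq:count} and \eqref{eq:round} yield $M\le2(2eq^2)^n\le(16e/\varepsilon^2)^n\le(7/\varepsilon)^{2n}$.
\end{proof}

\subsection{Attainment at Infinity}
For any quasiconvex loss and $\tau>0$, the function $\min\{f,\tau\}/\tau$ is a normalized quasiconvex loss. Define
\[
v^\tau:=\inf_{x\in C}P\min\{f_x,\tau\},\qquad v^\infty:=\sup_{\tau>0}v^\tau\le v.
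\]

\begin{lemma}\label{lem:selection}
Let $f$ be a quasiconvex loss with $v^\infty<\infty$. Suppose that $\{x_k\}\subset C$ satisfies
\begin{equation}\label{eq:truncmin}
\limsup_{k\to\infty}P\min\{f_{x_k},\tau\}\le v^\infty\qquad\text{for all }\tau>0.
\end{equation}
Then a subsequence of $\{f_{x_k}\}$ converges almost everywhere to a function $h$ with $Ph\le v^\infty$.
\end{lemma}

\begin{proof}
Fix an integer $j\ge1$ and $\delta\in(0,1)$. Choose $\tau\ge j$ with $v^\tau>v^\infty-\delta$. Then $P\min\{f_{x_k},\tau\}\le v^\tau+\delta$ for all large $k$. Apply Proposition~\ref{prop:packing} to $\min\{f,\tau\}/\tau$ with $Q=P$ and $\varepsilon=\delta/\tau$. It shows that finitely many closed balls of radius $10\delta$ in $L^1(P)$ cover the functions $\min\{f_{x_k},\tau\}$. The same is then true of the functions $\min\{f_{x_k},j\}$. Since $\delta$ is arbitrary, the latter sequence is totally bounded.

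A diagonal argument gives a subsequence along which $\min\{f_{x_k},j\}$ converges almost everywhere for every $j$. Along it, $f_{x_k}$ converges almost everywhere to some $h$ with values in $[0,\infty]$. By \eqref{eq:truncmin} we have $P\min\{h,j\}\le v^\infty$ for all $j$, and hence $Ph\le v^\infty$.
\end{proof}

If $x_k\to x$ and $f_{x_k}\to h$ almost everywhere, then lower semicontinuity gives $v\le F(x)\le Ph$. The next lemma shows that the limit point $x$ is not needed. It uses the fact that a Radon point is no worse than the second worst of the points defining it. This fact has been used to amplify confidence in \cite{CEMST,Kamp}.

\begin{lemma}\label{lem:fatou}
Let $f$ be an integrable quasiconvex loss. If $\{x_k\}\subset C$ and $f_{x_k}\to h$ almost everywhere, then $v\le Ph$.
\end{lemma}

\begin{proof}
We may assume that $Ph<\infty$. The functions $e_k:=(f_{x_k}-h)^+$ are integrable and tend to zero almost everywhere. For fixed $k$, dominated convergence gives $P\min\{e_k,e_l\}\to0$ as $l\to\infty$. Given $\delta>0$, we can thus choose $n+2$ indices, one after another, such that $P\min\{e_k,e_l\}\le\delta$ for any two of them.

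By Radon's theorem, these indices split into disjoint sets $I$ and $J$ for which there is a point
\[
y\in\conv\{x_k\mid k\in I\}\cap\conv\{x_l\mid l\in J\}\subset C.
\]
Quasiconvexity gives, almost everywhere,
\[
f_y-h\le\min\Big\{\max_{k\in I}e_k,\ \max_{l\in J}e_l\Big\}\le\sum_{k\in I}\sum_{l\in J}\min\{e_k,e_l\}.
\]
Therefore $v\le F(y)\le Ph+(n+2)^2\delta$, and it remains to let $\delta\to0$.
\end{proof}

\begin{theorem}\label{thm:attain}
Let $f$ be an integrable quasiconvex loss. Then:
\begin{enumerate}[\rm (i)]
\item $v^\infty=v$;
\item if $\{x_k\}\subset C$ and $F(x_k)\to v$, then a subsequence of $\{f_{x_k}\}$ converges in $L^1(P)$ to an element of $\cS$;
\item $\cS$ is nonempty and compact in $L^1(P)$. If $f$ is normalized and $0<\varepsilon\le1$, then its $10\varepsilon$-separated subsets have at most $(7/\varepsilon)^{2n}$ elements.
\end{enumerate}
\end{theorem}

\begin{proof}
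(i) Choose $x_k\in C$ with $P\min\{f_{x_k},k\}\le v^k+1/k$. This sequence satisfies \eqref{eq:truncmin}. Lemmas~\ref{lem:selection} and~\ref{lem:fatou} provide $h$ with $v\le Ph\le v^\infty\le v$.

(ii) By (i), a minimizing sequence satisfies \eqref{eq:truncmin}. The same two lemmas give a subsequence with $f_{x_k}\to h$ almost everywhere and $Ph=v=\lim Pf_{x_k}$. Since the losses are nonnegative, Scheff\'e's lemma yields convergence in $L^1(P)$.

(iii) Nonemptiness follows from (ii). Given $\{h_k\}\subset\cS$, choose $x_k\in C$ with $P|f_{x_k}-h_k|\le1/k$ and apply (ii) to obtain compactness. For the last assertion, approximate the elements of a finite $10\varepsilon$-separated set by losses $f_x$ and use Proposition~\ref{prop:packing}.
\end{proof}

\section{Limit Theorems at Infinity}
We first prove a finite-sample estimate for normalized losses. The law of large numbers and the central limit theorem are then derived from it and from Theorem~\ref{thm:attain}.

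\subsection{The Optimal Rate}
\begin{definition}
Let $f$ be normalized and $q:=\lceil N/n\rceil$. A \emph{rounded solution} is a measurable function $\hat x_N$ of $(\xi_1,\dots,\xi_N)$ such that
\[
\hat x_N\in\cL_q(\xi_1,\dots,\xi_N)\qquad\text{and}\qquad F_N(\hat x_N)\le v_N+2/q.
\]
\end{definition}

By \eqref{eq:round}, a minimizer of $F_N$ over the finite set $\cL_q(\xi_1,\dots,\xi_N)$ is a rounded solution. So is the rounding of a measurably chosen $1/q$-minimizer of $F_N$ over $C$. For convex losses, the second construction amounts to solving two convex programs.

\begin{theorem}\label{thm:rate}
There is an absolute constant $c_0$ such that, for every normalized quasiconvex loss, every $N\ge1$, and every rounded solution,
\begin{equation}\label{eq:rate}
0\le v-\E v_N\le c_0\sqrt{n/N},\qquad 0\le\E F(\hat x_N)-v\le c_0\sqrt{n/N}.
\end{equation}
Moreover,
\begin{equation}\label{eq:tail}
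\Pr\big(|v_N-v|\ge c_0\sqrt{n/N}+t\big)\le2e^{-2Nt^2}\qquad\text{for all }t>0.
\end{equation}
\end{theorem}

\begin{proof}
The lower bounds in \eqref{eq:rate} are clear. Changing one $\xi_i$ changes $v_N$ by at most $1/N$, so \eqref{eq:tail} follows from \eqref{eq:rate} and the bounded differences inequality. For the upper bounds in \eqref{eq:rate} we may assume that $\kappa:=N/n\ge1$. Then $\kappa\le q\le2\kappa$.

\smallskip\noindent\emph{Step 1: a second sample.}
Let $\xi_1',\dots,\xi_N'$ be an independent copy of the sample, with empirical measure $P_N'$. Put $Q:=(P_N+P_N')/2$, $\Delta:=P_N'-P_N$, and
\[
\cL:=\cL_q(\xi_1,\dots,\xi_N,\xi_1',\dots,\xi_N'),\qquad
\cL^*:=\Big\{z\in\cL\ \Big|\ Qf_z\le\inf_{x\in C}Qf_x+7\kappa^{-1/4}\Big\}.
\]
Then $\hat x_N\in\cL$, and \eqref{eq:count} gives
\begin{equation}\label{eq:size}
|\cL|\le(4e\kappa^2)^n\le e^{4n\sqrt\kappa}.
\end{equation}
Exchanging $\xi_i$ with $\xi_i'$ changes neither the joint law of the samples nor $Q$, $\cL$, and $\cL^*$. When estimating maxima of $\Delta$ over these sets, we may therefore freeze the $2N$ points and regard $\Delta a$ as $N^{-1}\sum_i\sigma_i(a(\xi_i')-a(\xi_i))$, with independent random signs $\sigma_i$. Hoeffding's inequality then gives
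\begin{align}
\Pr(|\Delta a|>u)&\le2\exp(-Nu^2/2)&&\text{if }0\le a\le1,\label{eq:hoeff1}\\
\Pr\big(\tfrac12\sqrt N\,|\Delta a|>u\big)&\le2\exp\big(-u^2/(2Q|a|)\big)&&\text{if }|a|\le1.\label{eq:hoeff2}
\end{align}

\smallskip\noindent\emph{Step 2: localization.}
Let $z_0$ minimize $Qf_z$ over $\cL$. By \eqref{eq:round}, $Qf_{z_0}\le\inf_{x\in C}Qf_x+1/q$, so $z_0\in\cL^*$. Since $Q=P_N+\Delta/2$, we have
\[
Qf_{\hat x_N}-Qf_{z_0}\le2/q+\max_{z\in\cL}|\Delta f_z|.
\]
Thus $\hat x_N\in\cL^*$ whenever this maximum is at most $4\kappa^{-1/4}$. By \eqref{eq:size} and \eqref{eq:hoeff1},
\begin{equation}\label{eq:local}
\Pr(\hat x_N\notin\cL^*)\le2e^{4n\sqrt\kappa-8n\sqrt\kappa}\le\kappa^{-1/2}.
\end{equation}

\smallskip\noindent\emph{Step 3: packing at all scales.}
Consider the pseudometric $d(a,b):=(Q|a-b|)^{1/2}$, and let $0<r\le1$. We claim that the size $M(r)$ of a largest $r$-separated subset of $\{f_z\mid z\in\cL^*\}$ satisfies
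\begin{equation}\label{eq:entropy}
M(r)\le(9/r)^{18n}.
\end{equation}
If $r^2\ge70\kappa^{-1/4}$, then Proposition~\ref{prop:packing} with $\varepsilon=r^2/10$ gives $M(r)\le(70/r^2)^{2n}$. Otherwise $\kappa<(70/r^2)^4$, and \eqref{eq:size} gives $M(r)\le(4e(70/r^2)^8)^n$. Both bounds imply \eqref{eq:entropy}.

\smallskip\noindent\emph{Step 4: chaining.}
With the points frozen, $\E|\Delta f_{z_0}|\le N^{-1/2}$. Lemma~\ref{lem:dudley}, \eqref{eq:hoeff2}, and \eqref{eq:entropy} therefore yield
\[
\E\max_{z\in\cL^*}|\Delta f_z|\le\frac1{\sqrt N}+\frac c{\sqrt N}\int_0^1\sqrt{18n\log(9/r)}\,dr\le c\kappa^{-1/2}.
\]
The point $\hat x_N$ is independent of the second sample. Using \eqref{eq:local} and $|\Delta f_z|\le1$, we obtain
\[
\big(\E F(\hat x_N)-v\big)+\big(v-\E v_N\big)\le\E\big[F(\hat x_N)-F_N(\hat x_N)\big]+\frac2q
=\E\,\Delta f_{\hat x_N}+\frac2q\le c\kappa^{-1/2}.
\]
Both terms on the left are nonnegative, and \eqref{eq:rate} follows.
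\end{proof}

The next two examples show that the order in \eqref{eq:rate} is optimal and that the rounding cannot be omitted.

\begin{example}\label{ex:lower}
Let $C=[0,1]^n$, let $\xi=(j,b)$ be uniform on $\{1,\dots,n\}\times\{0,1\}$, and let $f(x,\xi)=|x_j-b|$. Then $v-v_N=(2N)^{-1}\sum_j|S_j|$, where $S_j$ is the number of sampled pairs $(j,0)$ minus the number of sampled pairs $(j,1)$. For $\kappa=N/n\ge1$ we have $\E S_j^2=\kappa$ and $\E S_j^4\le4\kappa^2$. H\"older's inequality gives $\E|S_j|\ge\sqrt\kappa/2$, so
\[
v-\E v_N\ge\tfrac14\sqrt{n/N}.
\]
With slightly biased bits, this is also the classical example in which no decision rule has worst-case suboptimality of smaller order than $\sqrt{n/N}$; see \cite[Chapter~14]{DGL}.
\end{example}

\begin{example}\label{ex:ulln}
This is a variant of a construction in \cite{Feldman}. Let $C=\R^2$ and $p_j:=(\cos(1/j),\sin(1/j))$. Let $K(\xi)$ be the convex hull of $(1,0)$ and a random set of points $p_j$, each included independently with probability $1/2$. Put $f(x,\xi)=0$ for $x\in K(\xi)$ and $f(x,\xi)=1$ otherwise. Then $v=0$ and $F(p_j)=1/2$. Almost surely, for every $N$, some $p_j$ satisfies $F_N(p_j)=0$. Hence $\sup_x|F_N(x)-F(x)|\ge1/2$, and an exact SAA solution can have suboptimality $1/2$.
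\end{example}

Theorem~\ref{thm:rate} applies to arbitrary convex chance constraints. Let $K(\xi)$ be a measurable closed-convex-valued mapping, define $f$ from $K$ as in Example~\ref{ex:ulln}, and let $\varphi:C\to\R$ be lower semicontinuous and quasiconvex. Put $J(\alpha):=\inf\{\varphi(x)\mid x\in C,\ F(x)\le\alpha\}$, and define $J_N(\alpha)$ in the same way with $F_N$.

\begin{corollary}
Let $t>0$ and $\varepsilon:=c_0\sqrt{n/N}+t$. For each $\alpha\in\R$, with probability at least $1-4e^{-2Nt^2}$,
\[
J(\alpha+\varepsilon)\le J_N(\alpha)\le J(\alpha-\varepsilon).
\]
\end{corollary}

\begin{proof}
Put $C_\gamma:=\{x\in C\mid\varphi(x)\le\gamma\}$. If $J_N(\alpha)<\gamma<J(\alpha+\varepsilon)$, then $\inf_{C_\gamma}F_N\le\alpha$ and $\inf_{C_\gamma}F\ge\alpha+\varepsilon$. If $J(\alpha-\varepsilon)<\gamma<J_N(\alpha)$, then $\inf_{C_\gamma}F\le\alpha-\varepsilon$ and $\inf_{C_\gamma}F_N\ge\alpha$. For fixed $\gamma$, each of these events has probability at most $2e^{-2Nt^2}$, by \eqref{eq:tail} applied on $C_\gamma$. Let $\gamma$ increase to $J(\alpha+\varepsilon)$ in the first case and decrease to $J(\alpha-\varepsilon)$ in the second.
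\end{proof}

For fixed $\alpha\in(0,1)$, the bound of \cite{CampiGaratti} leads to such an estimate with an additional logarithmic factor. That bound also certifies the feasibility of the sampled solution, which is not asserted here.

\subsection{The Law of Large Numbers}
\begin{theorem}\label{thm:lln}
For every quasiconvex loss, $v_N\to v^\infty$ almost surely. If the loss is integrable, then
\[
v_N\to v\quad\text{almost surely}\qquad\text{and}\qquad\E|v_N-v|\to0.
\]
\end{theorem}

\begin{proof}
Apply \eqref{eq:tail} and the Borel--Cantelli lemma to $\min\{f,\tau\}/\tau$ for $\tau=1,2,\dots$. This gives $\liminf v_N\ge v^\infty$ almost surely. For the reverse inequality we may assume that $v^\infty<\infty$. For $M>0$ and $x\in C$,
\[
\min\{v_N,M\}\le\frac1N\sum_{i=1}^N\min\{f(x,\xi_i),NM\}.
\]
Take expectations, minimize over $x$, and let $M\to\infty$ to obtain $\E v_N\le v^\infty$.

The variables $Y_{j,k}:=\inf_{x\in C}\sum_{i=j+1}^kf(x,\xi_i)$ are therefore integrable, and $Y_{0,k}\ge Y_{0,j}+Y_{j,k}$. By Kingman's ergodic theorem \cite{Kingman}, $v_N=Y_{0,N}/N$ converges almost surely to $\sup_k\E v_k\le v^\infty$. This proves the first assertion.

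If $f$ is integrable, then $v^\infty=v$ by Theorem~\ref{thm:attain}(i). Since $\E v_N\le v$ and $v_N\ge0$, bounded convergence gives $\E|v_N-v|\le2\E(v-v_N)^+\to0$.
\end{proof}

Adding an integrable function of $\xi$ to the loss shows that, in the second assertion, nonnegativity can be replaced by an integrable lower bound independent of $x$.

\subsection{The Central Limit Theorem}
\begin{theorem}\label{thm:clt}
For every bounded quasiconvex loss, $\G$ has a continuous version on $\cS$, and
\begin{equation}\label{eq:clt}
\sqrt N\,(v_N-v)\ \longrightarrow\ \min_{h\in\cS}\G(h)\qquad\text{in law}.
\end{equation}
In particular, if $\cS=\{h\}$, then the limit is centered normal with variance $Ph^2-v^2$.
\end{theorem}

\begin{proof}
We may assume that $f$ is normalized. Then $P(h-h')^2\le P|h-h'|$ on $\cS$, so the continuous version exists by Theorem~\ref{thm:attain}(iii) and Dudley's theorem. We keep the notation of the proof of Theorem~\ref{thm:rate}.

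Fix $\rho\in(0,1/2)$. Let $\cH$ be a maximal $\rho^2$-separated subset of $\cS$ in $L^1(P)$, represented by functions with values in $[0,1]$. Then $|\cH|\le(70/\rho^2)^{2n}$. Put $w_N:=\min_{h\in\cH}P_Nh$. Each $h\in\cH$ is an almost everywhere limit of losses $f_x$, so $v_N\le w_N$ almost surely. We claim that, for every $\delta>0$,
\begin{equation}\label{eq:approx}
\limsup_{N\to\infty}\Pr\big(\sqrt N(w_N-v_N)>\delta\big)\le\frac{c\,(\rho+\omega(\rho))}{\delta},\qquad
\omega(\rho):=\int_0^{2\rho}\sqrt{\log\big(2(9/r)^{18n}\big)}\,dr.
\end{equation}

Let $\hat h\in\cH$ be nearest to $f_{\hat x_N}$ in $L^1(P)$, and put $a:=\hat h-f_{\hat x_N}$. This function depends only on the first sample, and $Pa=v-F(\hat x_N)\le0$. Hence
\begin{equation}\label{eq:split}
w_N-v_N\le P_Na+2/q\le|(P_N'-P)a|+|\Delta a|+2n/N.
\end{equation}
By Theorem~\ref{thm:rate}, $F(\hat x_N)\to v$ in probability. Theorem~\ref{thm:attain}(ii) then shows that the $L^1$-distance from $f_{\hat x_N}$ to $\cS$ tends to zero in probability. Thus $P|a|\le2\rho^2$ with probability tending to one.

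Next, $Q|a|=P_N'|a|-\frac12\Delta|a|$. Conditioning on the first sample shows that $(P_N'-P)|a|\to0$ in probability. The number of functions $|h-f_z|$ with $h\in\cH$ and $z\in\cL$ is at most polynomial in $N$, so \eqref{eq:hoeff1} gives $\Delta|a|\to0$ in probability. Together with \eqref{eq:local}, this shows that the event
\[
A_N:=\big\{\hat x_N\in\cL^*,\ \ P|a|\le2\rho^2,\ \ Q|a|\le4\rho^2\big\}
\]
has probability tending to one.

Given the first sample, the variance of $\sqrt N(P_N'-P)a$ is at most $P|a|$. It follows that
\[
\E\big[\sqrt N\,|(P_N'-P)a|\,\mathbf 1_{A_N}\big]\le\sqrt2\,\rho.
\]
On $A_N$, the functions $\hat h$ and $f_{\hat x_N}$ belong to $T:=\cH\cup\{f_z\mid z\in\cL^*\}$ and satisfy $d(\hat h,f_{\hat x_N})\le2\rho$. The set $T$ is unchanged when $\xi_i$ and $\xi_i'$ are exchanged. For $r\le2\rho$, its $r$-separated subsets have at most $2(9/r)^{18n}$ elements, by \eqref{eq:entropy} and the bound on $|\cH|$. Lemma~\ref{lem:dudley} and \eqref{eq:hoeff2} give
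\[
\E\big[\sqrt N\,|\Delta a|\,\mathbf 1_{A_N}\big]\le c\,\omega(\rho).
\]
Now \eqref{eq:approx} follows from \eqref{eq:split} and Markov's inequality.

Since $Ph=v$ on $\cH$, the multivariate central limit theorem shows that $\sqrt N(w_N-v)$ converges in law to $\min_{\cH}\G$. As $\rho\to0$, we have $\omega(\rho)\to0$, and $\min_{\cH}\G\to\min_{\cS}\G$ by uniform continuity. Combining this with \eqref{eq:approx} proves \eqref{eq:clt}.
\end{proof}

\section{The Convex Case}
In this section we remove the lower bound from Theorem~\ref{thm:lln} and the upper bound from Theorem~\ref{thm:clt} for convex losses. A \emph{convex integrand} on a nonempty convex set $C$, not necessarily closed, is a function $f:C\times\Xi\to\R$ that is convex in $x$ and integrable in $\xi$. The infima in \eqref{eq:values} do not change when $C$ is replaced by its relative interior $\ri C$, or by a countable dense subset of $\ri C$. In particular, $v_N$ is measurable.

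\subsection{An Exact Sum Rule at Infinity}
Let $D$ be a nonempty relatively open convex set, and let $\phi:D\to\R$ be convex. We call a unit vector $e$ an \emph{escape direction} of $\phi$ if $x+te\in D$ and $\phi(x+te)\le\phi(x)$ for all $x\in D$ and $t\ge0$. The following standard argument settles the case in which there is none.

\begin{lemma}\label{lem:noescape}
Let $\phi_k,\phi:D\to\R$ be convex, with $\phi_k\to\phi$ on a dense subset of $D$. If $\phi$ is bounded below and has no escape direction, then $\inf_D\phi_k\to\inf_D\phi$.
\end{lemma}

\begin{proof}
By \cite[Theorem~10.8]{Rock}, the convergence is uniform on compact subsets of $D$. In particular, $\limsup_k\inf\phi_k\le\inf\phi$. Suppose that $\phi_k(x_k)\le\alpha<\inf\phi$ along a subsequence. After passing to a further subsequence, one of two cases occurs.

If $x_k\to\bar x$, then for every $x\in D$ we have $(x+\bar x)/2\in D$ and $\phi((x+\bar x)/2)\le(\phi(x)+\alpha)/2$. This is impossible when $\phi(x)$ is close to $\inf\phi$.

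If $\|x_k\|\to\infty$ and $x_k/\|x_k\|\to e$, fix $x\in D$ and $t>0$, and put $\lambda_k:=t/\|x_k\|$. Then $(1-\lambda_k)x+\lambda_kx_k\to x+te$. The ray $x+\R_+e$ thus lies in $\cl D$, and hence in $D$. Convexity gives $\phi(x+te)\le\phi(x)$ in the limit. So $e$ is an escape direction, a contradiction.
\end{proof}

Taking limits along recession directions is a familiar way to lower the dimension. It appears as the reduction of a convex function in \cite{Astral}, and related decompositions for linear classification are given in \cite{TDS}. We show that it commutes with sums and expectations unless the sampled programs are unbounded infinitely often.

\begin{proposition}\label{prop:sum}
Let $f$ be a convex integrand on $D$ such that $F$ is bounded below and has an escape direction $e$. Let $\pi$ be the orthogonal projection onto $e^\perp$. Then one of the following holds:
\begin{enumerate}[\rm (i)]
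\item almost surely, $\inf_DF_N=-\infty$ for infinitely many $N$;
\item after a null set is removed from $\Xi$, the formula $\tilde f(\pi x,\xi):=\lim_{t\to\infty}f(x+te,\xi)$ defines a convex integrand on $\pi(D)$, and for all $y\in\pi(D)$ and $\xi_1,\dots,\xi_N\in\Xi$,
\begin{equation}\label{eq:sumrule}
\inf_{x\in D,\ \pi x=y}\ \sum_{i=1}^Nf(x,\xi_i)=\sum_{i=1}^N\tilde f(y,\xi_i),\qquad
\inf_{x\in D,\ \pi x=y}F(x)=P\tilde f_y.
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
As $t\to\infty$, the quotient $(f(x+te,\xi)-f(x,\xi))/t$ increases to a limit $s(\xi)$. This limit is independent of $x\in D$, by \cite[Theorems~7.4 and~8.5]{Rock} applied to the closure of $f(\cdot,\xi)$. Since $F$ is nonincreasing and bounded below along $e$, monotone convergence shows that $s$ is integrable with $Ps=0$.

Suppose that $s$ is not almost everywhere zero. A nondegenerate random walk with mean zero is almost surely negative infinitely often \cite[Section~XII.2]{Feller}. Whenever $\sum_{i=1}^Ns(\xi_i)<0$, we have $F_N(x+te)\to-\infty$. Thus (i) holds.

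Otherwise we may assume that $s\equiv0$. Every $f(\cdot,\xi)$ is then nonincreasing along $e$, so its infimum on a fiber of $\pi$ is its limit along that fiber. Hence $\tilde f(\cdot,\xi)$ is well defined and convex, with values in $[-\infty,\infty)$. The first identity in \eqref{eq:sumrule} holds because limits commute with finite sums. The second follows from monotone convergence, and it shows that every $\tilde f_y$ is integrable. Finally, fix $y_0\in\pi(D)$ and remove the null set on which $\tilde f(y_0,\xi)=-\infty$. The set $\pi(D)$ is relatively open, so $\tilde f(\cdot,\xi)$ is finite on it for all remaining $\xi$; see \cite[Theorems~6.6 and~7.2]{Rock}.
\end{proof}

\subsection{Limit Theorems for Convex Programs}
\begin{theorem}\label{thm:dichotomy}
Let $f$ be a convex integrand on a nonempty convex set $C\subset\R^n$. If $v=-\infty$, then $v_N\to v$ almost surely. If $v>-\infty$, then exactly one of the following holds:
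\begin{enumerate}[\rm (i)]
\item almost surely, $v_N=-\infty$ for infinitely many $N$;
\item almost surely, $v_N\to v$.
\end{enumerate}
In particular, $v_N\to v$ almost surely whenever $\inf_{x\in C}f(x,\xi)>-\infty$ for almost every $\xi$, even if this infimum is not integrable.
\end{theorem}

\begin{proof}
The strong law of large numbers along a minimizing sequence gives $\limsup v_N\le v$, which settles the case $v=-\infty$. Let $v>-\infty$, so that (i) and (ii) are incompatible. Replace $C$ by $D:=\ri C$ and argue by induction on $n$.

If $F$ has no escape direction, as is the case for $n=0$, then (ii) follows from Lemma~\ref{lem:noescape} and the strong law on a countable dense subset of $D$. Otherwise we apply Proposition~\ref{prop:sum}. Either (i) holds, or \eqref{eq:sumrule} gives a convex integrand in dimension $n-1$ with the same value $v$ and, almost surely, the same values $v_N$. The induction hypothesis applies to it. Under the last assumption of the theorem, every $v_N$ is almost surely finite, which excludes (i).
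\end{proof}

\begin{theorem}\label{thm:convexclt}
Let $f:\R^n\times\Xi\to[0,\infty)$ be convex in $x$, with $f_x\in L^2(P)$ for every $x\in\R^n$. Let $C$ be any nonempty closed convex set. Then $\cS\subset L^2(P)$, the process $\G$ has a continuous version on $\cS$, and \eqref{eq:clt} holds.
\end{theorem}

\begin{proof}
On every ball, $f(\cdot,\xi)$ has a square-integrable Lipschitz constant. Indeed, since $f$ is convex and nonnegative, one can take the maximum of $f(\cdot,\xi)$ over the vertices of a simplex containing the unit neighborhood of the ball. We argue by induction on $n$.

\smallskip\noindent\emph{Case 1: the sublevel sets of $F$ in $C$ are bounded.}
This includes $n=0$. The solution set $S$ is nonempty and compact, and $\cS=\{f_x\mid x\in S\}$ is a Lipschitz image of $S$ in $L^2(P)$. This gives the first two assertions. Fix $x^*\in S$ and a closed ball $B$ whose interior contains $S$. Almost surely $F_N\to F$ uniformly on $B$, so eventually $F_N>F_N(x^*)$ on $C\cap\bd B$. By convexity, $v_N=\min_{C\cap B}F_N$ for all large $N$.

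Shapiro's theorem \cite{Shapiro}, \cite[Theorem~5.7]{SDR} states the following. If $X$ is compact, and the losses on $X$ are square integrable with a square-integrable Lipschitz constant, then $\sqrt N(\min_XF_N-\min_XF)$ converges in law to the minimum of $\G(f_x)$ over the minimizers of $F$ on $X$. Taking $X=C\cap B$ gives \eqref{eq:clt}.

\smallskip\noindent\emph{Case 2: some sublevel set of $F$ in $C$ is unbounded.}
This set contains a ray with a unit direction $e$. Then $C+\R_+e\subset C$, and $e$ is an escape direction of $F$ on $\R^n$; see \cite[Section~8]{Rock}. Apply Proposition~\ref{prop:sum} with $D=\R^n$. Its first alternative is excluded because $f\ge0$. We obtain a convex integrand $\tilde f$ on $e^\perp$ with $0\le\tilde f_{\pi x}\le f_x$. The program given by $\tilde f$ and $\pi(C)$ has the same value $v$ and, almost surely, the same values $v_N$.

It also has the same set $\cS$. On the one hand, $f_{x+te}\to\tilde f_{\pi x}$ in $L^1(P)$ for every $x\in C$. On the other hand, $P|f_x-\tilde f_{\pi x}|=F(x)-P\tilde f_{\pi x}\le F(x)-v$, which tends to zero along minimizing sequences. By the local Lipschitz property of $\tilde f$, replacing $\pi(C)$ by its closure changes none of $v$, $v_N$, and $\cS$. The induction hypothesis completes the proof.
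\end{proof}

\subsection{Sharpness of the Assumptions}
\begin{example}
Let $C=\R$ and $f(x,\xi)=e^{-x}+\xi x$, where $\xi=\pm1$ with equal probabilities. Then $v=0$, while $v_N=-\infty$ whenever $\sum_{i\le N}\xi_i<0$. Thus the first alternative of Theorem~\ref{thm:dichotomy} does occur.
\end{example}

\begin{example}
Integrability is needed for the equality $v^\infty=v$, as the usual discretization gap of semi-infinite programming shows. Let $C=\R_+^2$ and let $\xi$ be uniform on $(0,1)$. Put $f(x,\xi)=x_1$ if $x_1+\xi x_2\ge1$, and $f(x,\xi)=\infty$ otherwise. Then $v=1$, whereas the point $(0,1/\min_{i\le N}\xi_i)$ gives $v_N=0$.
\end{example}

\begin{example}
Finite dimensionality is needed. Let $C=L^2(0,1)$, let $(t,b)$ be uniform on $(0,1)\times\{-1,1\}$, and put $f(x,(t,b))=|\int_0^tx(u)\,du-b|$. This loss is convex and Lipschitz, and $v=1$. Almost every sample can be interpolated, so $v_N=0$.
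\end{example}

\begin{example}
In Theorem~\ref{thm:convexclt}, convexity cannot be weakened to quasiconvexity. Let $C$ be the closed unit disk. Choose points $p_k$, $k\ge1$, on its boundary and open half-planes $U_k\ni p_k$ such that the caps $U_k\cap C$ are pairwise disjoint. With probability $\alpha_k:=2^{-k-1}$, the loss is $0$ at $p_k$ and $1$ elsewhere. With probability $\beta_k:=\frac{15}2\,16^{-k}$, it is $1+2\alpha_k/\beta_k$ on $U_k$ and $1$ elsewhere. Then $f_x$ is bounded for every $x\in C$, we have $v=1$, and $\cS$ consists of the constant $1$. For $N=8^k$, with probability tending to one, the $k$th scenario of the second kind is not sampled and $F_N(p_k)\le1-\alpha_k/2$. Hence $\sqrt N(v_N-v)\to-\infty$ in probability along this sequence.

To make $f_x$ bounded for every $x\in\R^2$, take instead $C=\{x\mid x_2\ge x_1^2\}$, $p_k=(k,k^2)$, and $U_k=\{x\mid x_2<2kx_1-k^2+\frac14\}$. The caps are again disjoint, and every point of the plane lies in only finitely many $U_k$.
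\end{example}

\section{Conclusion}
In finite dimensions, convexity of the sublevel sets of a nonnegative loss supplies the compactness that the classical theory assumes. Pointwise integrability is enough for attainment at infinity and for the strong law of large numbers. Boundedness gives the rate $\sqrt{n/N}$ and a central limit theorem. For convex losses of arbitrary sign, an exact sum rule at infinity shows that unboundedness of the sampled programs is the only obstruction to consistency.

The following questions are not answered here.
\begin{itemize}
\item \emph{Dependent samples.} Does Theorem~\ref{thm:lln} hold for every stationary ergodic sequence? The proof of Theorem~\ref{thm:rate} uses independence.
\item \emph{Decisions for unbounded losses.} Our results for unbounded losses concern optimal values. When can one construct from the sample decisions $x_N$ with $F(x_N)\to v$?
\item \emph{Envelopes.} Can boundedness in Theorem~\ref{thm:clt} be replaced by a square-integrable upper bound independent of $x$?
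\end{itemize}

\begin{thebibliography}{99}\small
\bibitem{BaoNam} N. X. D. Bao and N. M. Nam, Convex generalized differentiation at infinity, arXiv:2606.11538, 2026.
\bibitem{CalafioreCampi} G. Calafiore and M. C. Campi, Uncertain convex programs: randomized solutions and confidence levels, \emph{Math. Program.} 102 (2005), 25--46.
\bibitem{CampiGaratti} M. C. Campi and S. Garatti, A sampling-and-discarding approach to chance-constrained optimization: feasibility and optimality, \emph{J. Optim. Theory Appl.} 148 (2011), 257--280.
\bibitem{Clarkson} K. L. Clarkson, Las Vegas algorithms for linear and integer programming when the dimension is small, \emph{J. ACM} 42 (1995), 488--499.
\bibitem{CEMST} K. L. Clarkson, D. Eppstein, G. L. Miller, C. Sturtivant, and S.-H. Teng, Approximating center points with iterative Radon points, \emph{Internat. J. Comput. Geom. Appl.} 6 (1996), 357--377.
\bibitem{DGL} L. Devroye, L. Gy\"orfi, and G. Lugosi, \emph{A Probabilistic Theory of Pattern Recognition}, Springer, 1996.
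\bibitem{Astral} M. Dud\'ik, R. E. Schapire, and M. Telgarsky, \emph{Astral Space: Convex Analysis at Infinity}, arXiv:2205.03260.
\bibitem{Feldman} V. Feldman, Generalization of ERM in stochastic convex optimization: the dimension strikes back, \emph{Advances in Neural Information Processing Systems} 29, 2016.
\bibitem{Feller} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed., Wiley, 1971.
\bibitem{Haussler} D. Haussler, Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension, \emph{J. Combin. Theory Ser. A} 69 (1995), 217--232.
\bibitem{Kamp} M. Kamp, M. Boley, O. Missura, and T. G\"artner, Effective parallelisation for machine learning, \emph{Advances in Neural Information Processing Systems} 30, 2017.
\bibitem{KNP} D. S. Kim, M. T. Nguyen, and T.-S. Pham, Subdifferentials at infinity and applications in optimization, \emph{Math. Program.} 214 (2025), 409--440.
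\bibitem{KingWets} A. J. King and R. J.-B. Wets, Epi-consistency of convex stochastic programs, \emph{Stochastics Stochastics Rep.} 34 (1991), 83--92.
\bibitem{Kingman} J. F. C. Kingman, The ergodic theory of subadditive stochastic processes, \emph{J. Roy. Statist. Soc. Ser. B} 30 (1968), 499--510.
\bibitem{LittlestoneWarmuth} N. Littlestone and M. K. Warmuth, Relating data compression and learnability, technical report, University of California, Santa Cruz, 1986.
\bibitem{NWG} H. D. Nguyen, J. Westerhout, and X. Guo, On rates of convergence for sample average approximations without smoothness, arXiv:2604.25153, 2026.
\bibitem{NguyenPham} M. T. Nguyen and T.-S. Pham, Clarke's tangent cones, subgradients, optimality conditions, and the Lipschitzness at infinity, \emph{SIAM J. Optim.} 34 (2024), 1732--1754.
\bibitem{Rock} R. T. Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.
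\bibitem{RW} R. T. Rockafellar and R. J.-B. Wets, \emph{Variational Analysis}, Springer, 1998.
\bibitem{Shapiro} A. Shapiro, Asymptotic analysis of stochastic programs, \emph{Ann. Oper. Res.} 30 (1991), 169--186.
\bibitem{SDR} A. Shapiro, D. Dentcheva, and A. Ruszczy\'nski, \emph{Lectures on Stochastic Programming: Modeling and Theory}, SIAM, 2009.
\bibitem{TDS} M. Telgarsky, M. Dud\'ik, and R. E. Schapire, Convex risk minimization and conditional probability estimation, \emph{Conference on Learning Theory}, 2015.
\bibitem{vdVW} A. W. van der Vaart and J. A. Wellner, \emph{Weak Convergence and Empirical Processes}, Springer, 1996.
\end{thebibliography}
\end{document}
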